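\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\LDA}{\ensuremath{\mathsf{LDA}}}
\newcommand{\E}[1]{\mathtt{E}_{#1}}
\newcommand{\I}[1]{\mathtt{I}_{#1}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rel}[1]{\mathrel{\mathcal{R}_{#1}}}
\newcommand{\dox}{\mathcal{D}}
\newcommand{\ntl}{\mathcal{N}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\tr}{\mathit{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Direct Completeness Proof for\\ Epistemic Logic with Belief Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
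\maketitle

\begin{abstract}
We give a short proof that Lorini's logic of explicit and implicit
beliefs is complete for its belief base semantics. The known proof
builds a canonical Kripke-style model and transforms it three times.
Ours builds a finite belief base model at once, by storing each implicit
belief as an explicit belief padded with a tautology. It needs neither
filtration nor fresh atoms, and works for any non-empty set of atoms.
Decidability and the equivalence of Lorini's five semantics follow
immediately. We also recover the embedding into the logic of general
awareness and, from the classical complexity bounds for modal logic,
PSPACE-completeness.
\end{abstract}

\section{Introduction}

An agent with limited resources holds some beliefs explicitly and is
only implicitly committed to their consequences \cite{Levesque,FH}.
Lorini \cite{LoriniAAAI,Lorini} proposed a semantics for this
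distinction in which accessibility relations are computed from
\emph{belief bases}. A state lists the true atoms and the explicit
beliefs of each agent, and an agent considers possible those states of
a given context that satisfy all her explicit beliefs. His main theorem
\cite[Theorem~6]{Lorini} axiomatizes the resulting logic \LDA\ by the
modal system KD for implicit belief, together with the principle that
explicit beliefs are implicit beliefs.

The difficulty is that one cannot choose the accessibility relations.
They have to be produced by suitable belief bases, and these may not
mention implicit belief. The proof in \cite{Lorini} takes four steps.
It builds a canonical model for a weaker, Kripke-style semantics,
filtrates it, adds a fresh atom for each pair of an agent and a world,
and finally removes redundant worlds and converts the rest into belief
bases. Truth has to be tracked through each step. Recent extensions of
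the logic still reach belief bases through a chain of intermediate
models \cite{LLPS,LoriniRoz}.

Our aim is to replace this chain by a single construction. Explicit
belief is sensitive to syntax, whereas accessibility is not. If $\tau$
is a tautology, then putting $\alpha\wedge\tau$ in a belief base
excludes the same states as putting $\alpha$ there. If $\tau$ does not
occur in the formula $\phi$ to be satisfied, this affects none of the
explicit beliefs that $\phi$ mentions. So we rewrite ``$i$ implicitly
believes $\alpha$'' as ``$i$ explicitly believes $\alpha\wedge\tau$'',
from the inside out. After this rewriting, every consistent assignment
of truth values to the subformulas of $\phi$ can be read as a state,
and the relations computed from these states are exactly the ones that
a canonical model requires.

Sections~\ref{sec:language} and~\ref{sec:semantics} recall the language
and its semantics, and Section~\ref{sec:relations} records the easy
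implications between the semantics. Section~\ref{sec:axiomatics}
contains the completeness proof, which relies on no outside result
beyond propositional logic. Section~\ref{sec:awareness} derives the
remaining theorems of \cite{Lorini}, on awareness and complexity.
Section~\ref{sec:related} compares the proof with earlier ones.

\section{The language}\label{sec:language}

Let $\Agt=\{1,\dots,n\}$, with $n\geq1$, be a set of agents, and let
$\Atm$ be a non-empty set of atoms. In \cite{Lorini} the set $\Atm$ is
countably infinite. We need no assumption on its size, except that it
is finite or countably infinite in statements about algorithms. The
languages $\lang^0$ and $\lang$ are given by
\begin{align*}
\lang^0:&\quad \alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha
   \mid \E{i}\alpha,\\
\lang:&\quad \phi ::= \alpha \mid \neg\phi \mid \phi\wedge\phi
   \mid \I{i}\phi,
\end{align*}
with $p\in\Atm$ and $i\in\Agt$. The operators $\E{i}$ and $\I{i}$
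express agent $i$'s explicit and implicit belief. The symbols $\top$,
$\bot$ and $\to$ are the usual abbreviations. The subformulas of a
formula include those in the scope of an operator $\E{i}$.

\section{Formal semantics}\label{sec:semantics}

The structures in this section are those of \cite{Lorini}. Boolean
connectives are always interpreted classically. A formula is
\emph{satisfiable} for a class of structures if it is true somewhere in
the class, and \emph{valid} if its negation is not satisfiable.

\subsection{Belief base semantics}

\begin{definition}[Belief bases and alternatives]
A \emph{multi-agent belief base} $B=(B_1,\dots,B_n,V)$ consists of sets
$B_i\subseteq\lang^0$ and $V\subseteq\Atm$. It interprets $\lang^0$ by
\[
B\models p \iff p\in V, \qquad
B\models\E{i}\alpha \iff \alpha\in B_i .
\]
We write $B\rel{i}B'$ if $B'\models\alpha$ for all $\alpha\in B_i$.
\end{definition}

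\begin{definition}[Belief models]
A \emph{multi-agent belief model} $(B,\Cxt)$ consists of a multi-agent
belief base $B$ and a set $\Cxt$ of such bases, which need not contain
$B$. It interprets $\lang$ by
\begin{align*}
(B,\Cxt)\models\alpha &\iff B\models\alpha \qquad(\alpha\in\lang^0),\\
(B,\Cxt)\models\I{i}\psi &\iff (B',\Cxt)\models\psi
  \text{ for all } B'\in\Cxt \text{ with } B\rel{i}B'.
\end{align*}
It is \emph{consistent}, or a CMAB, if for all $i\in\Agt$ and
$B'\in\Cxt\cup\{B\}$ some $B''\in\Cxt$ satisfies $B'\rel{i}B''$. We call
it \emph{finite} if $\Cxt$ and all components of the bases in
$\Cxt\cup\{B\}$ are finite.
\end{definition}

\subsection{Notional and quasi-notional semantics}

\begin{definition}[Doxastic models]
Let $M=(W,\dox,\ntl,\val)$, where $W$ is a set of worlds and
$\dox(i,w)\subseteq\lang^0$, $\ntl(i,w)\subseteq W$ and
$\val(p)\subseteq W$ for all $i\in\Agt$, $w\in W$ and $p\in\Atm$. Put
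\begin{align*}
(M,w)\models p &\iff w\in\val(p),\\
(M,w)\models\E{i}\alpha &\iff \alpha\in\dox(i,w),\\
(M,w)\models\I{i}\psi &\iff (M,v)\models\psi
   \text{ for all } v\in\ntl(i,w).
\end{align*}
Then $M$ is a \emph{quasi-notional doxastic model} (quasi-NDM) if, for
all $i$ and $w$,
\begin{equation}\label{eq:quasi}
\emptyset\neq\ntl(i,w)\subseteq
\{v\in W : (M,v)\models\alpha \text{ for all } \alpha\in\dox(i,w)\}.
\end{equation}
It is a \emph{notional doxastic model} (NDM) if, moreover, the inclusion
is always an equality. It is \emph{finite} if $W$, each set $\dox(i,w)$
and the set of atoms true at each world are finite.
\end{definition}

\section{Relations between semantics}\label{sec:relations}

Every NDM is a quasi-NDM. Up to notation, so is every CMAB.

\begin{proposition}\label{prop:easy}
A formula that is true in a CMAB $(B,\Cxt)$ is satisfiable in a
quasi-NDM. If the CMAB is finite and $B\in\Cxt$, the formula is
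satisfiable in a finite NDM.
\end{proposition}

\begin{proof}
Take $W=\Cxt\cup\{B\}$, $\dox(i,B')=B'_i$,
$\val(p)=\{B'\in W: B'\models p\}$ and
$\ntl(i,B')=\{B''\in\Cxt : B'\rel{i}B''\}$. The truth conditions at
$(M,B')$ and at $(B',\Cxt)$ agree clause by clause. The sets
$\ntl(i,B')$ are non-empty by consistency. The inclusion in
\eqref{eq:quasi} holds by the definition of $\mathcal{R}_i$, and it is
an equality when $W=\Cxt$. If the CMAB is finite, so is $M$.
\end{proof}

The converse implications will come out of the completeness theorem.

\section{Axiomatics and decidability}\label{sec:axiomatics}

\begin{definition}[\cite{Lorini}]
The logic \LDA\ has all instances of propositional tautologies, modus
ponens, and the following axioms and rule:
\begin{align}
&(\I{i}\psi\wedge\I{i}(\psi\to\chi))\to\I{i}\chi \tag{K}\\
&\neg(\I{i}\psi\wedge\I{i}\neg\psi) \tag{D}\\
&\E{i}\alpha\to\I{i}\alpha \tag{Int}\\
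&\text{from } \psi \text{ infer } \I{i}\psi. \tag{Nec}
\end{align}
For a finite set $X$ of formulas, $X\vdash\chi$ means that
$\bigwedge X\to\chi$ is derivable. The set $X$ is \emph{consistent} if
$X\nvdash\bot$, and a formula $\phi$ is consistent if $\{\phi\}$ is.
\end{definition}

\paragraph{Types}
Fix $\phi\in\lang$ and let $\Sigma$ be its set of subformulas. A
\emph{type} is a set $w\subseteq\Sigma$ such that
$w\cup\{\neg\psi:\psi\in\Sigma\setminus w\}$ is consistent. We use two
propositional facts.
\begin{itemize}
\item[(T1)] A formula $\neg\psi\in\Sigma$ belongs to a type iff $\psi$
does not. A formula $\psi\wedge\chi\in\Sigma$ belongs to a type iff both
$\psi$ and $\chi$ do.
\item[(T2)] If $X\subseteq\Sigma$ and $X\nvdash\chi$, then some type
includes $X$ and omits $\chi$.
\end{itemize}
A violation of (T1) would be a propositional inconsistency. For (T2),
start from $X\cup\{\neg\chi\}$, add $\psi$ or $\neg\psi$ for each
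$\psi\in\Sigma$ in turn so as to preserve consistency, and intersect the
result with $\Sigma$.

For a type $w$, collect what agent $i$ believes in either sense:
\[
w/i=\{\psi : \I{i}\psi\in w \text{ or } \E{i}\psi\in w\}\subseteq\Sigma .
\]
The first lemma is the usual existence lemma of modal logic.

\begin{lemma}\label{lem:exist}
Let $w$ be a type and $i\in\Agt$. Then some type $v$ includes $w/i$. If
$\I{i}\psi\in\Sigma\setminus w$, then $v$ can be chosen with
$\psi\notin v$.
\end{lemma}

\begin{proof}
By (Int), $w\vdash\I{i}\theta$ for every $\theta\in w/i$. Hence, by
(Nec) and (K), $w/i\vdash\chi$ implies $w\vdash\I{i}\chi$. Now
$w\nvdash\I{i}\bot$, because $w$ is consistent and $\neg\I{i}\bot$
follows from (D) and (Nec). If $\I{i}\psi\in\Sigma\setminus w$, then
$w\nvdash\I{i}\psi$ by the definition of a type. So $w/i\nvdash\bot$
and, in the second case, $w/i\nvdash\psi$. Apply (T2).
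\end{proof}

\paragraph{Types as belief bases}
Choose a propositional tautology $\tau\notin\Sigma$, for instance one
that is longer than $\phi$. Define a map $\psi\mapsto\psi^*$ from
$\lang$ to $\lang^0$ by
\begin{gather*}
p^*=p,\qquad (\E{i}\alpha)^*=\E{i}\alpha,\qquad
(\neg\psi)^*=\neg\psi^*,\qquad (\psi\wedge\chi)^*=\psi^*\wedge\chi^*,\\
(\I{i}\psi)^*=\E{i}(\psi^*\wedge\tau).
\end{gather*}
This map is the identity on $\lang^0$, and it is injective on $\Sigma$.
Indeed, if $\E{i}\alpha\in\Sigma$, then $(\E{i}\alpha)^*$ is not of the
form $(\I{i}\psi)^*$, since $\alpha=\psi^*\wedge\tau$ would put $\tau$ in
$\Sigma$. So two members of $\Sigma$ with the same image have the same
outermost symbol, and they are equal by induction.

\begin{definition}[Canonical context]\label{def:canon}
For $w\subseteq\Sigma$ let $w^*=\{\psi^*:\psi\in w\}$, and let
$B^w=(B^w_1,\dots,B^w_n,V^w)$ be given by
\[
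B^w_i=\{\alpha : \E{i}\alpha\in w^*\},\qquad V^w=\Atm\cap w^* .
\]
The \emph{canonical context} of $\phi$ is
$\Cxt_\phi=\{B^w : w \text{ is a type}\}$.
\end{definition}

\begin{example}
Let $\phi=\I{1}p\wedge\neg\E{1}p\wedge\I{2}\I{1}p$. A type $w$ containing
$\phi$ gives $B^w_1=\{p\wedge\tau\}$ and
$B^w_2=\{\E{1}(p\wedge\tau)\wedge\tau\}$. The first base forces $p$ at
all of agent $1$'s alternatives without containing $p$. The second
forces $\E{1}(p\wedge\tau)$, and hence $\I{1}p$, at all of agent $2$'s
alternatives.
\end{example}

The next lemma computes the accessibility relations between these bases.

\begin{lemma}\label{lem:code}
For all types $w,v$, all $\psi\in\Sigma$ and all $i\in\Agt$:
\begin{itemize}
\item[(a)] $B^w\models\psi^*$ iff $\psi\in w$;
\item[(b)] $B^w\rel{i}B^v$ iff $w/i\subseteq v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\psi$ is an atom or has the form $\E{j}\alpha$ or $\I{j}\chi$,
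then $\psi^*$ is an atom or has the form $\E{j}\beta$. By
Definition~\ref{def:canon}, $B^w\models\psi^*$ iff $\psi^*\in w^*$, and
by injectivity this holds iff $\psi\in w$. The Boolean cases follow by
induction from (T1).

(b) The members of $B^w_i$ are the formulas $\alpha=\alpha^*$ with
$\E{i}\alpha\in w$ and the formulas $\chi^*\wedge\tau$ with
$\I{i}\chi\in w$. As $\tau$ is true in every base, $B^w\rel{i}B^v$ holds
iff $B^v\models\chi^*$ for all $\chi\in w/i$. By (a), this says that
$w/i\subseteq v$.
\end{proof}

The truth lemma follows.

\begin{lemma}\label{lem:truth}
For every type $w$, the pair $(B^w,\Cxt_\phi)$ is a finite CMAB, and
for all $\psi\in\Sigma$ we have $(B^w,\Cxt_\phi)\models\psi$ iff
$\psi\in w$.
\end{lemma}

\begin{proof}
The model is finite because $\Sigma$ is, and it is consistent by
Lemmas~\ref{lem:exist} and~\ref{lem:code}(b). We prove the equivalence
for all types by induction on $\psi$. For $\psi\in\lang^0$ it is
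Lemma~\ref{lem:code}(a), and the Boolean cases follow from (T1). Let
$\psi=\I{i}\chi$. By Lemma~\ref{lem:code}(b) and the induction
hypothesis, $(B^w,\Cxt_\phi)\models\I{i}\chi$ iff $\chi$ belongs to every
type that includes $w/i$. This holds if $\I{i}\chi\in w$, since then
$\chi\in w/i$. It fails if $\I{i}\chi\notin w$, by
Lemma~\ref{lem:exist}.
\end{proof}

\paragraph{Soundness and completeness}
We can now prove the main result, which contains Theorems~1--6 of
\cite{Lorini}.

\begin{theorem}\label{thm:main}
The logic \LDA\ is sound and complete for each of the classes of CMABs,
NDMs and quasi-NDMs, and for the finite members of each. That is, for
each of these six classes, a formula is satisfiable iff it is
consistent.
\end{theorem}

\begin{proof}
Let $\phi$ be consistent. By (T2), it belongs to a type $w$. By
Lemma~\ref{lem:truth}, it is true in the finite CMAB $(B^w,\Cxt_\phi)$.
Since $B^w\in\Cxt_\phi$, Proposition~\ref{prop:easy} also gives a finite
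NDM for $\phi$. Each of the six classes contains one of these two
models.

Conversely, let $\phi$ be satisfiable for one of the classes. By
Proposition~\ref{prop:easy}, it is satisfiable in a quasi-NDM. In
quasi-NDMs, the truth condition for $\I{i}$ validates (K) and (Nec), the
non-emptiness in \eqref{eq:quasi} validates (D), and the inclusion in
\eqref{eq:quasi} validates (Int). So $\neg\phi$ is not derivable.
\end{proof}

\paragraph{Decidability}
The construction also tells us where to look for a model.

\begin{theorem}\label{thm:dec}
Satisfiability in \LDA\ is decidable. A satisfiable formula with $m$
subformulas has a finite CMAB whose context has at most $2^m$ members.
\end{theorem}

\begin{proof}
The finite set $U=\{B^u:u\subseteq\Sigma\}$ is computable from $\phi$. By
the proof of Theorem~\ref{thm:main}, $\phi$ is satisfiable iff it is
true in a CMAB $(B,\Cxt)$ with $B\in\Cxt\subseteq U$. Check all such
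pairs.
\end{proof}

\section{Relationship with awareness and complexity}\label{sec:awareness}

This section recovers Theorems~8--10 of \cite{Lorini}. Nothing above
depends on it.

Consider Kripke models with one relation and one box $\Box_i$ for each
agent. Such a model is \emph{serial} if every world has an $i$-successor
for every $i$. The logic of general awareness \cite{FH} adds operators
$\mathtt{A}_i$ and $\mathtt{X}_i$. An \emph{awareness structure} is a
Kripke model, taken to be serial as in \cite{Lorini}, with a set of
formulas $\mathcal{A}_i(w)$ for each agent and world. The formula
$\mathtt{A}_i\psi$ is true at $w$ iff $\psi\in\mathcal{A}_i(w)$, and
$\mathtt{X}_i\psi$ is true iff $\mathtt{A}_i\psi\wedge\Box_i\psi$ is.

We treat together Lorini's translation $\tr$ and a variant $t$ into the
ordinary modal language. Both fix atoms, commute with the Boolean
connectives and turn $\I{i}$ into $\Box_i$. They differ on explicit
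belief:
\[
\tr(\E{i}\alpha)=\mathtt{X}_i\,\tr(\alpha),\qquad
t(\E{i}\alpha)=e_{i,\alpha}\wedge\Box_i\,t(\alpha),
\]
where the $e_{i,\alpha}$ are distinct atoms of the target language
outside $\Atm$. Both are computable in polynomial time.

\begin{theorem}\label{thm:embed}
For $\phi\in\lang$ the following are equivalent: $\phi$ is satisfiable
for the classes of Theorem~\ref{thm:main}; $\tr(\phi)$ is satisfiable in
an awareness structure; $t(\phi)$ is satisfiable in a serial Kripke
model.
\end{theorem}

\begin{proof}
Both translations send the axioms of \LDA\ to valid formulas and its
rules to rules that preserve validity. So if either translation of
$\phi$ is satisfiable, then $\phi$ is consistent, and
Theorem~\ref{thm:main} applies.

Conversely, take a quasi-NDM for $\phi$. Keep its worlds and valuation,
and let $\ntl(i,w)$ be the set of $i$-successors of $w$. Put
$\mathcal{A}_i(w)=\{\tr(\alpha):\alpha\in\dox(i,w)\}$, and make
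$e_{i,\alpha}$ true at $w$ iff $\alpha\in\dox(i,w)$. By induction, every
formula has the same truth value as its two translations at every
world. Only the case $\E{i}\alpha$ needs an argument. By the induction
hypothesis and the injectivity of $\tr$, both of its translations say
that $\alpha\in\dox(i,w)$ and that $\alpha$ holds throughout
$\ntl(i,w)$. By \eqref{eq:quasi}, the first condition implies the
second.
\end{proof}

For complexity we use two classical facts about the ordinary modal
language with infinitely many atoms. Satisfiability over arbitrary
Kripke models with $n$ relations is in PSPACE \cite{HM}. Satisfiability
over serial models with one relation is PSPACE-hard, since KD lies
between K and S4 \cite{Ladner}.

\begin{theorem}
Satisfiability in \LDA\ is PSPACE-complete.
\end{theorem}

\begin{proof}
For the upper bound, by Theorem~\ref{thm:embed} it suffices to reduce
satisfiability over serial models to satisfiability over arbitrary
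ones. We use the routine device of a sink: a world $s$ at which all
atoms are false and which is its own unique $i$-successor for every
$i$. Let $\theta\mapsto\theta'$ fix atoms and commute with the Boolean
connectives, and let $(\Box_i\theta)'$ be $\Box_i\theta'$ if $\theta$ is
true at $s$, and $\Box_i\theta'\wedge\neg\Box_i\bot$ otherwise. This map
is computable in polynomial time, and $\theta'$ is equivalent to
$\theta$ on serial models. Conversely, make an arbitrary model serial by
adding $s$ as the $i$-successor of each world that has none. By
induction, $\theta'$ is true at a world of the old model iff $\theta$ is
true at that world in the new one.

For the lower bound, take a formula with one box and atoms
$q_1,\dots,q_r$. Replace the box by $\I{1}$ and $q_k$ by $\E{1}\tau_k$,
where $\tau_k$ is the conjunction of $k$ copies of $\top$. A quasi-NDM
for the new formula gives a serial model for the old one, with $q_k$
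true where $\E{1}\tau_k$ is. Conversely, a serial model for the old
formula gives a quasi-NDM for the new one: use its relation for every
agent and put $\dox(i,w)=\{\tau_k : q_k \text{ is true at } w\}$. The
inclusion in \eqref{eq:quasi} holds because the $\tau_k$ are
tautologies.
\end{proof}

\section{Related work}\label{sec:related}

For countably infinite $\Atm$, the results on completeness,
decidability, awareness and complexity are due to Lorini
\cite{LoriniAAAI,Lorini}. The journal version \cite{LoriniAIJ} also
treats variants of the logic that we do not consider. The closest
antecedent of our construction is the proof of
\cite[Theorem~2]{Lorini}, from which we take the idea of enlarging a
belief base by formulas that $\phi$ does not mention. There, the added
formula is a fresh atom naming the set of alternatives of one agent at
one world. A finite model must therefore be at hand first, and $\Atm$
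must be infinite. Our added formulas are read off from $\phi$ itself.
This is why we need no infinite canonical model, no filtration, no
change of valuation and no removal of redundant worlds.

Two later papers adapt Lorini's strategy to richer languages. De Lima et
al.\ \cite{LLPS} use a canonical model relative to a set of formulas.
It is still a quasi-model, which they transform into a notional model
and then into a context of belief bases. Lorini and Rozplokhas
\cite{LoriniRoz} use a canonical quasi-model, filtration and one fresh
atom per world. They close the cycle of equivalences by going from
belief bases back to quasi-models, and Proposition~\ref{prop:easy}
follows their Lemma~4.

Finite canonical models and the argument of Lemma~\ref{lem:exist} are
standard \cite{HM,BRV}. Passing the contents of both explicit and
implicit beliefs to a successor, as the set $w/i$ does, is also the
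principle of the tableau rule in \cite{LoriniRoz}; PSPACE tableaux for
belief base logics were given by Lorini and Romero \cite{LoriniRomero}.
Padding a formula without changing its meaning is an old device,
familiar from Craig's trick \cite{Craig}. We are not aware of an earlier
use of it to turn implicit beliefs into explicit ones in a completeness
proof. In Section~\ref{sec:awareness}, the passage from quasi-NDMs to
awareness structures is Lorini's, and $t$ is Fagin and Halpern's
definition of explicit belief with awareness statements treated as
atoms.

\section{Conclusion}

We have proved completeness of \LDA\ by reading the types of a formula
directly as multi-agent belief bases. Beyond the usual finite canonical
model argument for KD, the proof needs only the clause
$(\I{i}\psi)^*=\E{i}(\psi^*\wedge\tau)$ and Lemma~\ref{lem:code}. The
Kripke-style semantics play no part in building the model, and a single
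atom suffices. We leave open whether the same rewriting shortens the
completeness proofs for the richer languages of \cite{LLPS,LoriniRoz}.

\begin{thebibliography}{99}

\bibitem{BRV}
P.~Blackburn, M.~de~Rijke and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Craig}
W.~Craig. On axiomatizability within a system.
\emph{Journal of Symbolic Logic}, 18:30--32, 1953.

\bibitem{LLPS}
T.~de~Lima, E.~Lorini, E.~Perrotin and F.~Schwarzentruber.
A computationally grounded framework for cognitive attitudes (extended
version). arXiv:2412.14073, 2024.

\bibitem{FH}
R.~Fagin and J.~Y. Halpern. Belief, awareness, and limited reasoning.
\emph{Artificial Intelligence}, 34:39--76, 1987.

\bibitem{HM}
J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for
modal logics of knowledge and belief.
\emph{Artificial Intelligence}, 54:319--379, 1992.

\bibitem{Ladner}
R.~E. Ladner. The computational complexity of provability in systems of
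modal propositional logic.
\emph{SIAM Journal on Computing}, 6:467--480, 1977.

\bibitem{Levesque}
H.~J. Levesque. A logic of implicit and explicit belief.
In \emph{Proceedings of AAAI 1984}, pages 198--202.

\bibitem{LoriniAAAI}
E.~Lorini. In praise of belief bases: doing epistemic logic without
possible worlds. In \emph{Proceedings of AAAI 2018}.

\bibitem{Lorini}
E.~Lorini. Rethinking epistemic logic with belief bases.
arXiv:1812.07079, 2018.

\bibitem{LoriniAIJ}
E.~Lorini. Rethinking epistemic logic with belief bases.
\emph{Artificial Intelligence}, 282:103233, 2020.

\bibitem{LoriniRomero}
E.~Lorini and F.~Romero. Decision procedures for epistemic logic
exploiting belief bases. In \emph{Proceedings of AAMAS 2019}.

\bibitem{LoriniRoz}
E.~Lorini and D.~Rozplokhas. Graded distributed belief.
arXiv:2511.22381, 2025.

\end{thebibliography}

\end{document}
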